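\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The limits of the diagrammatic approach to the information in
weakly non-linear channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Korutcheva and Del Prete expanded the information carried by a noisy layer of
$N$ units with Gaussian inputs to all orders in the strength $g$ of the
non-linearity. We determine how accurate such an expansion can be. Consider a
cubic or hyperbolic tangent transfer function, a small $g$, and local fields
and output noise of variance at most one. For $n\le 1/g$ we construct two
networks whose first $n$ coefficients coincide exactly and whose informations
differ by at least $N(cng)^n$. Conversely, truncation after $n$ terms has an
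error at most $N(Kng)^n$, for every connectivity and every input correlation.
The constants $c,K$ are absolute. Thus every order is at most linear in $N$,
and in the worst case no resummation of these $n$ coefficients gains more than
a constant factor per order. For the cubic approximation to the sigmoid, with
input noise, the two series can be made to agree up to any prescribed order,
if the output noise is small enough, while the informations still differ by
at least $Ne^{-(1+o(1))/6g}$.
\end{abstract}

\section{Introduction}

The information transmitted by a two-layer network is known in several limit
cases: for linear Gaussian channels \cite{Campa}, for vanishing output noise
\cite{NP}, and for large networks with suitable random couplings
\cite{Barbier,Gabrie}. For a given connectivity and a finite noise one can
expand around the linear channel. The first order was obtained by Korutcheva,
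Del Prete and Nadal \cite{KDN}, assuming a non-linearity small compared with
the output noise.

Korutcheva and Del Prete \cite{KD} then gave diagrammatic rules for all
orders, with the aim of removing the restriction on the size of the
non-linearity. They did not estimate the remainder. From a selection of second
order diagrams they found a contribution roughly quadratic in the number $N$
of units. If this were the behaviour of the full second order, the useful
range of the expansion would shrink as the network grows.

The closest rigorous results that we know do not settle the matter. Zhang
\cite{Zhang} has proved that the low signal-to-noise expansion of a scalar
channel diverges for every sub-Gaussian input which is not Gaussian. That
result concerns one unit and a different parameter, and divergence does not
exclude resummation. Remainder bounds for high-dimensional Laplace expansions
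\cite{Kats} require a dimension small compared with the large parameter, which
here would mean $Ng\ll1$.

Here we give lower bounds for every method which uses finitely many
coefficients of the series, such as Pad\'e or Borel--Pad\'e approximation.
They hold for the cubic and hyperbolic tangent transfer functions, and follow
from pairs of networks which the coefficients cannot distinguish
(Theorem~\ref{th2}). We also show that, for a weak non-linearity, a bounded
output noise and orders $n\le1/g$, plain truncation attains these bounds up to
a constant factor per order (Theorem~\ref{th1}). The only assumption on the
couplings is a bound on the variance of each local field. The connectivity may
be dense, singular, or of norm growing with $N$. Finally, for the transfer
function $h-gh^3$ with input noise and small output noise, we exhibit a loss
of information which remains undetected however many orders are prescribed
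(Theorem~\ref{th3}).

The upper bound requires a new organization of the diagrams. It uses the
Nishimori identity \cite{Nishi}, duplicated variables \cite{Leb}, integration
by parts along a walk in the spirit of \cite{BFS}, and the estimates of Mingo
and Speicher \cite{MS} for sums associated with graphs.

\section{The model}

We use the network of \cite{KD}. The input $x$, the input noise $\nu$ and the
output noise $z$ are independent centred Gaussian vectors in $\mathbb R^N$,
with covariances $C$, $b_0\ge0$ and $b>0$. Scalars stand for multiples of the
identity. The output is
\begin{equation}
V_i=G(h_i)+z_i,\qquad h=J(x+\nu),\qquad
G(h_i)=\frac{\sigma(\sqrt g\,h_i)}{\sqrt g},
\end{equation}
where $g>0$, and $G$ is the identity at $g=0$. We put
\begin{equation}
A=JCJ^T+b_0JJ^T,\qquad B=b_0JJ^T,\qquad \lambda=(1+b)g .
\end{equation}
The mutual information, in natural units, is $I(g)=H(V)-H(V|x)$, where the
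equivocation $H(V|x)$ includes the average over $x$.

A network is \emph{normalized} if $A_{ii}\le1$ for all $i$. This fixes the
units: a network with $A_{ii}\le a$ is equivalent to a normalized one with
parameters $ag$ and $b/a$.

The function $\sigma$ is \emph{admissible} if it is odd and real analytic,
$\sigma'(0)=1$, $\sigma''$ has finitely many real zeros, and
$\int|\ln|\sigma'(u)||\,e^{-u^2}du<\infty$. Our main examples are
\begin{equation}
\sigma(u)=u+u^3,\qquad \sigma(u)=u-u^3,\qquad \sigma(u)=\tanh u .
\label{three}
\end{equation}
The first two give the cubic channel of \cite{KD} with $g_0=\pm g$.

The letters $c$ and $K$ denote small and large positive constants which depend
only on $\sigma$. They may change from line to line unless they carry a
subscript. Brackets denote the average over all random variables.

\section{A perturbative approach with a uniform remainder}

This section and the next one prove the following estimate.

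\begin{theorem}\label{th1}
Let $\sigma$ be admissible. For every normalized network there are numbers
$I_0,I_1,\dots$, independent of $g$, such that for $\lambda\le c$ and all
$n\ge1$
\begin{equation}
\Big|I(g)-\sum_{k<n}I_kg^k\Big|\le N(Kn\lambda)^n .
\label{upper}
\end{equation}
In particular $|I_n|\le N(Kn(1+b))^n$, and truncation at
$n=\lfloor1/(eK\lambda)\rfloor$ has an error at most $Ne^{-c/\lambda}$.
\end{theorem}

The $I_k$ are the Taylor coefficients of $I$ at $g=0^+$, so they do not depend
on the way the diagrams are organized.

\subsection{Modification of the transfer function at large fields}

Multiplying $\sigma(u)-u$ by an even smooth cutoff of small support, we obtain
$\rho>0$ and a smooth odd function $\tilde\sigma$ such that
$\tilde\sigma=\sigma$ on $[-\rho,\rho]$, $\tilde\sigma(u)=u$ for
$|u|\ge2\rho$, and $1/2\le\tilde\sigma'\le2$. Let $\tilde I(g)$ be the
corresponding information.

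\begin{lemma}\label{modif}
For a normalized network and $\lambda\le c$, one has
$|I(g)-\tilde I(g)|\le Ne^{-c/\lambda}$.
\end{lemma}

\begin{proof}
Up to finitely many points, $\{|u|>\rho\}$ is a finite union of intervals on
which $\sigma'$ is monotone and non-zero. Subdivide them according to the
value of $l(u)=\lfloor\log_2|\sigma'(u)|\rfloor$. On each resulting interval,
each of $\sigma,\tilde\sigma$ is a Lipschitz function of the other, with
constant $2^{|l|+2}$. Put $u_i=\sqrt g\,h_i$. Let $\tau_i$ be the interval
containing $u_i$, with $\tau_i=0$ if $|u_i|\le\rho$.

For $|u|>\rho$ the density of $u_i$ is at most $e^{-c/\lambda}e^{-u^2}$. Hence
\[
\pi_i=\av{(1+|l(u_i)|)\,1_{\tau_i\ne0}}\le Ke^{-c/\lambda}.
\]
Compare the law of $\tau_i$, given $\tau_i\neq0$, with the law proportional to
$2^{-|l|}$. By Gibbs' inequality, $H(\tau_i)$ is at most $K\pi_i$ plus the
entropy of $1_{\tau_i\ne0}$. Thus $H(\tau)\le KNe^{-c/\lambda}$.

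Couple the two outputs $V,\tilde V$ by using the same output noise at the
sites with $\tau_i=0$, and independent noises elsewhere. Then
\[
I(x;V)\le I(x;\tilde V)+H(\tau)+I(x,h;V\,|\,\tilde V,\tau).
\]
Given $\tau$, only the sites with $\tau_i\ne0$ contribute to the last term. At
such a site $G=f\circ\tilde G$, where $f$ extends to $\mathbb R$ with
Lipschitz constant $2^{|l|+2}$. So $V_i-f(\tilde V_i)$ has second moment at
most $(1+4^{|l|+2})b$. By subadditivity of the entropy and the Gaussian upper
bound on it, the last term is at most
\[
\frac12\sum_i\av{\ln(1+4^{|l(u_i)|+2})\,1_{\tau_i\ne0}}\le K\sum_i\pi_i .
\]
The same argument applies with $V$ and $\tilde V$ exchanged.
\end{proof}

Since $e^{-c/\lambda}\le(n\lambda/c)^n$, it is enough to prove
eq.~(\ref{upper}) for $\tilde I$. The two informations will then have the same
coefficients. Until the end of Section~4 we write $\sigma$ for $\tilde\sigma$.

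\subsection{Two replicas for the output entropy and the equivocation}

Both entropies have the form $H=H(V|y)$, where $h-y$ is a centred Gaussian
vector of covariance $\Sigma$, independent of $y$. For the output entropy
$y=0$ and $\Sigma=A$. For the equivocation $y=Jx$ and $\Sigma=B$. Put
\begin{equation}
Q=\Sigma(\Sigma+b)^{-1},\qquad \|Q\|\le1 .
\end{equation}
Let $h'$ be an independent copy of $h$ given $(y,V)$. Then $(y,h',V)$ has the
same law as $(y,h,V)$.

Write $\dot G=\partial_gG$, so that $|\dot G(h_i)|\le K|h_i|^3$. The density
$P=P(V|y)$ satisfies
\[
\partial_gP=-\operatorname{div}\big(P\,\langle\dot G(h)\,|\,y,V\rangle\big),
\qquad b\,\nabla\ln P=-\langle V-G(h')\,|\,y,V\rangle .
\]
It has Gaussian decay, as do its derivatives, and $|\ln P|$ grows at most
quadratically. We may therefore differentiate the entropy, also at $g=0^+$,
and integrate by parts. This gives
$b\,dH/dg=\langle\dot G(h)\cdot(z+G(h)-G(h'))\rangle$. The term in $z$
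vanishes, and exchanging the replicas yields
\begin{equation}
\frac{dH}{dg}=\frac1{2b}\av{(\dot G(h')-\dot G(h))\cdot(G(h')-G(h))}.
\label{dH}
\end{equation}
Identities of this kind are well known; compare \cite{GSV,AL}.

Put $\mu=\sqrt{b/(1+b)}$ and introduce at each site
\begin{equation}
u=\sqrt g\,h,\qquad u'=\sqrt g\,h'=u+\mu\phi,\qquad
Y=\sqrt g\,V=\sigma(u)+\mu\eta=\sigma(u')+\mu\eta' .
\end{equation}
The pair $(u,\eta)$ is jointly Gaussian. Each of $u_j,\eta_j,\eta_j'$ is a
centred Gaussian variable of variance at most $\lambda$, and
\begin{equation}
|\phi_j|\le2|\eta_j-\eta_j'| .
\label{phi}
\end{equation}
With $\psi(u)=(u\sigma'(u)-\sigma(u))/2$, eq.~(\ref{dH}) becomes
\begin{equation}
g\frac{dH}{dg}=\frac1\lambda\sum_j\av{R_j},\qquad
R=\frac{[\psi(u+\mu\phi)-\psi(u)]\,[\sigma(u+\mu\phi)-\sigma(u)]}{2\mu^2}.
\label{root}
\end{equation}
We also need two variables which are symmetric in the replicas:
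\begin{equation}
\bar u=u+\frac{\mu\phi}2,\qquad
\bar\eta=\frac{Y-\sigma(\bar u)}\mu
=\eta+\frac{\sigma(u)-\sigma(u+\mu\phi/2)}\mu .
\label{sym}
\end{equation}
The derivation $X_j=\mu(\partial_{u'_j}-\partial_{u_j})$, taken at fixed $Y$,
acts only on the variables of site $j$:
\begin{equation}
X\phi=2,\qquad Xu=-\mu,\qquad X\eta=\sigma'(u),\qquad X\bar u=X\bar\eta=0 .
\label{X}
\end{equation}

Given $(y,V)$, each replica has its Gaussian prior multiplied by
$\exp(-\sum_jU_j(u_j)/gb)$, where $U_j(t)=(Y_j-\sigma(t))^2/2$. We have
$U_j'(u_j')-U_j'(u_j)=\mu\phi_j(1-W_j)$ with
\begin{equation}
W=\int_{-1/2}^{1/2}\Big[1-\sigma'(t)^2+
\big(\sigma(\bar u)+\mu\bar\eta-\sigma(t)\big)\sigma''(t)
\Big]_{t=\bar u+s\mu\phi}\,ds .
\end{equation}
Let $F$ be a smooth function of $(u,u',Y)$, bounded with its gradient.
Integrate by parts against the Gaussian prior in each replica and subtract.
Since $gb=\mu^2\lambda$, the result is
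\[
\av{\phi_iF}=\frac1b\sum_j\Sigma_{ij}\av{\lambda X_jF-\phi_jF+\phi_jW_jF},
\]
also when $\Sigma$ is singular. Solving this linear system gives
\begin{equation}
\av{\phi_iF}=\sum_jQ_{ij}\av{\lambda X_jF+\phi_jW_jF}.
\label{wick}
\end{equation}
This exact identity takes the place of Wick's theorem. Its essential feature
is that $W$, as a function of $(\bar u,\bar\eta,\phi)$, is \emph{even in
$\phi$}.

\section{A diagrammatic formalism for the remainder}

\subsection{Sums associated with graphs}

Graphs may have loops and multiple edges. A graph is two-edge-connected if it
is connected and remains so after the removal of any one edge; a single vertex
qualifies. Given a vector $w_v\in\mathbb C^N$ at each vertex $v$ of $\Gamma$,
put
\[
S_\Gamma=\sum_{i}\ \prod_{\text{edges }vv'}Q_{i(v)i(v')}\prod_vw_v(i(v)),
\]
where $i$ runs over all maps from the vertices to $\{1,\dots,N\}$. The next
lemma is a weighted form of the bound of \cite{MS}, and we follow their proof.

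\begin{lemma}\label{graph}
(i) If $\Gamma$ is two-edge-connected, $1\le p_v\le\infty$ and
$\sum_v1/p_v=1$, then $|S_\Gamma|\le\prod_v\|w_v\|_{p_v}$.

(ii) If $\Gamma$ is two-edge-connected after the addition of an edge $st$,
possibly a loop, then
$|S_\Gamma|\le\sqrt N\,\|w_t\|_2\prod_{v\ne t}\|w_v\|_\infty$.
\end{lemma}

\begin{proof}
In the situation of (ii), attach new vertices $s_0,t_0$, with weights $f,f'$,
to $s,t$ by edges carrying the identity matrix. We show that the resulting sum
is bounded by $\|f\|_2\|f'\|_2\prod_v\|w_v\|_\infty$.

By the ear decomposition of $\Gamma+st$, the new graph is built from a path
from $s_0$ to $t_0$ by successively attaching paths with both ends in the part
already built. We maintain a linear order, from $s_0$ to $t_0$, in which every
other vertex has an earlier and a later neighbour. If a new path has distinct
ends, insert its inner vertices between them, in order. If both ends are $v$,
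first split $v$ into two consecutive vertices joined by an identity edge. The
first keeps the weight and the edges to earlier vertices, and the second keeps
the edges to later ones. This does not change the sum.

A vertex with $k\ge1$ edges to earlier vertices and $l\ge1$ edges to later
ones defines the operator $\sum_jw_v(j)\,e_j^{\otimes l}(e_j^{\otimes k})^T$,
of norm $\|w_v\|_\infty$. The sum is the matrix element between $f$ and $f'$
of a product of these operators and of the edge matrices, tensored with
identities. This proves the bound.

For (ii), take $f=(1,\dots,1)$ and move $w_t$ to $f'$. For (i), take $s=t$ and
replace $w_t$ by two factors $f,f'$ of modulus $|w_t|^{1/2}$. This gives the
case $p_t=1$, for each $t$. The multilinear Riesz--Thorin theorem gives the
other cases.
\end{proof}

\subsection{Diagrammatic rules}

For a power series $F$, let $[F]_r$ be the sum of the absolute values of its
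monomials when all variables equal $r$. This norm is submultiplicative. The
series $R(u,\phi)$ and $W(\bar u,\bar\eta,\phi)$ contain only even total
degrees, and the series in eq.~(\ref{sym}) only odd ones. All divisions by
$\mu$ are difference quotients. Hence, uniformly in $0<\mu\le1$,
$[R]_r=O(r^4)$, $[W]_{2r}=O(r^2)$ and $[\bar\eta]_r\le3r/2+O(r^3)$. Fix
$r\le1$, small compared with $\rho$ and with the radius of convergence of
$\sigma$, such that
\begin{equation}
[R]_r\le1,\qquad [W]_{2r}\le\tfrac18,\qquad [\sigma']_r\le2,\qquad
[\bar u]_r,\,[\bar\eta]_r\le2r .
\label{norms}
\end{equation}

Let $0\le\chi\le1$ be a smooth function of $(u,\eta,\phi)$, equal to one on
$[-r/4,r/4]^3$ and supported in $[-r/2,r/2]^3$. On its support
$|\bar u|,|\bar\eta|\le r$, and all our series converge absolutely and
uniformly. Everywhere we have $|R|\le K\phi^2$,
$|W|\le K(1+|\eta|+|\phi|)$ and $|X\chi|\le K$. The Gaussian tails and
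eq.~(\ref{phi}) therefore give, at each site and for $\lambda\le c$,
\begin{equation}
\av{(1-\chi)^2(1+R^2+\phi^2W^2)+(X\chi)^2}\le Ke^{-c/\lambda}.
\label{tail}
\end{equation}

A \emph{diagram} consists of a real number $\kappa$, an integer $q\ge0$, a
graph $\Gamma$, and a monomial $M_v$ at each vertex. A vertex is either
\emph{closed}, with a monomial in $(u,\eta,\phi)$, or \emph{open}, with a
monomial in $(\bar u,\bar\eta,\phi)$. The \emph{value} of the diagram is
\[
\kappa\,\lambda^{q-1}\av{S_\Gamma},\qquad w_v(j)=(\chi M_v)_j .
\]
If $p$ is the total degree of the monomials, its \emph{order} is $k=q-1+p/2$.

We start from the diagrams with one closed vertex, no edge and $q=0$ given by
the monomials of $R$. By eqs.~(\ref{root}) and (\ref{tail}), their values add
up to $g\,dH/dg$ within $KN\lambda^{-1}e^{-c/\lambda}$. All later diagrams
will have the following property.

\begin{quote}
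$(*)$ The closed vertices span a two-edge-connected graph. If there are open
vertices, the remaining edges form a walk without repeated edges. It starts at
a closed vertex, and then visits all the open vertices and only those. The
degree in $\phi$ is odd at its last vertex, the \emph{tip}, and even at every
other open vertex.
\end{quote}

An edge from the tip to any closed vertex makes such a graph
two-edge-connected. So Lemma~\ref{graph}(ii) applies to every diagram
satisfying $(*)$.

Fix $n\ge2$. A diagram of order $k\ge n$ is \emph{discarded}. A diagram of
order $k<n$ without any factor $\phi$ is \emph{final}. In any other diagram,
select a factor $\phi$ at the tip, or, if there is no tip, at the oldest
vertex which has one. Apply eq.~(\ref{wick}) to this factor, for each map $i$.
The factor disappears and a new edge leaves its vertex. The edge ends in one
of four ways.

\begin{enumerate}
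\item The part $\chi_j\phi_jW_j$ of the second term creates a new open vertex,
which becomes the tip. There is one diagram for each monomial of $\phi W$.

\item The derivation acts on the monomial of an open vertex $v$, as
$2\partial_\phi$. The edge ends at $v$, which becomes the tip, and $q$
increases by one.

\item The derivation acts on the monomial of a closed vertex $v$, according to
eq.~(\ref{X}). The edge ends at $v$ and $q$ increases by one. We then close
all open vertices by substituting eq.~(\ref{sym}), and expand in monomials.

\item The edge ends at a new vertex of weight $(1-\chi)\phi W$, or at an old
vertex whose cutoff is differentiated. These \emph{cutoff errors} are not
expanded further.
\end{enumerate}

Rule 1 preserves $(*)$ because $\phi W$ is odd in $\phi$. Rule 2 preserves it
because one factor $\phi$ is removed at each end of the new edge. After rule 3
the whole graph is closed and two-edge-connected. In particular the walk can
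never stop at an open vertex, so all final diagrams are two-edge-connected.

The order is a positive integer and never decreases. Rule 1 increases it, so a
diagram of order $k$ has at most $k$ vertices. Each of rules 1--3 increases
$k+q$, and $q\le k+1$, so the procedure stops after finitely many generations.
The final diagrams of order $k$ are finitely many. They do not depend on $g$,
nor on $n>k$.

\subsection{Summation of the diagrams}

Let $p_{\rm cl}$ and $p_{\rm op}$ be the total degrees at the closed and at
the open vertices. Give each diagram the \emph{mass}
\[
\omega=|\kappa|\,\theta^q\,r^{p_{\rm cl}}(2r)^{p_{\rm op}},\qquad
\theta=\frac{r^2}{16n}.
\]
When a diagram is expanded, removing the selected factor multiplies its mass
by at most $1/r$. The diagrams of rule 1 thus have total mass at most
$\omega\,r^{-1}\,2r\,[W]_{2r}\le\omega/4$. In rules 2 and 3 the derivation
acts on one of at most $p\le2n$ factors, and replaces it by a series of norm
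at most $2$. By eq.~(\ref{norms}), closing vertices does not increase the
total mass. These diagrams therefore have total mass at most
$\omega\,r^{-1}\theta\,2n\,(2/r)=\omega/4$. Each generation has at most half
the mass of the previous one, so
\begin{equation}
\sum_{\text{all generations}}\omega\le2 .
\label{mass}
\end{equation}

\paragraph{The coefficients.}
A final diagram contains only the Gaussian variables $u,\eta$, apart from its
cutoffs. Replace these cutoffs by one. The sum of the final diagrams of order
$k$ then has the form $d_kg^k$, with $d_k$ independent of $g$. At fixed $b$,
the number $d_k$ is a polynomial in the entries of $A$ and $Q$.

Put $T_j=\max(|u_j|,|\eta_j|)$. Lemma~\ref{graph}(i), with
$1/p_v=\deg M_v/p$, gives
\[
\av{|S_\Gamma|}\le\sum_j\av{T_j^p}\le2N(\lambda p)^{p/2}.
\]
For $p=0$ any choice of exponents gives the same bound, with $0^0=1$. Now use
eq.~(\ref{mass}) with $n=k+1$. Since $p/r^2\le1/\theta$ and $q+p/2=k+1$,
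\begin{equation}
|d_k|g^k\le4N\lambda^k\theta^{-k-1}\le N(K_1k\lambda)^k .
\label{coef}
\end{equation}

\paragraph{The errors.}
Let $c_0=\min(r^2/64,\,1/(2eK_1))$ and run the procedure with
$n=n_*=\lfloor c_0/\lambda\rfloor$. Then $\lambda\le\theta/4$. Besides the
initial error, there are three contributions to control.

First, on the support of $\chi$ each variable is at most half the radius
assigned to it in $\omega$. By Lemma~\ref{graph}(ii), the absolute value of a
diagram is at most
\[
N\lambda^{-1}\omega\,4^{-q}2^{-p}=N\lambda^{-1}\omega\,4^{-k-1}.
\]
All sums of diagrams thus converge absolutely, and the discarded diagrams
contribute at most $N\lambda^{-1}4^{-n_*}$.

Second, an expanded diagram produces at most $n_*$ cutoff errors. Apply
Lemma~\ref{graph}(ii) to each, taking for $t$ the end of the new edge. This is
allowed because either $t$ ends the walk or the graph is already
two-edge-connected. By eq.~(\ref{tail}), each error is at most
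$KN\lambda^{-1}\omega\,e^{-c/\lambda}$.

Third, remove the cutoffs of a final diagram one at a time. Use
Lemma~\ref{graph}(i) with $1/p_v=\deg M_v/2p$, adding $1/2$ at the vertex
concerned; for $p=0$ use the exponent one there. Each removal changes
$S_\Gamma$ by at most $\|1-\chi\|_2(\sum_jT_j^{2p})^{1/2}$. Since
$2\lambda p\le r^2$, the Cauchy--Schwarz inequality shows that the value
changes by at most $KN\lambda^{-1}\omega\,e^{-c/\lambda}$.

Summing with eq.~(\ref{mass}) and absorbing powers of $1/\lambda$, we obtain
for $\lambda\le c$
\begin{equation}
\Big|g\frac{dH}{dg}-\sum_{1\le k<n_*}d_kg^k\Big|\le Ne^{-c/\lambda}.
\end{equation}

Now let $n\ge1$ be arbitrary. If $n\le n_*$, the bounds (\ref{coef}) for
$n\le k<n_*$ decrease at least by a factor $2$ at each step, so their sum is
at most $2N(K_1n\lambda)^n$. If $n>n_*$, then $n\lambda>c_0$, and the terms
$n_*\le k<n$ contribute at most $Nn\max(1,K_1n\lambda)^n\le N(Kn\lambda)^n$.
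Using again $e^{-c/\lambda}\le(n\lambda/c)^n$, in both cases
\[
\Big|g\frac{dH}{dg}-\sum_{1\le k<n}d_kg^k\Big|\le N(Kn\lambda)^n .
\]
Divide by $g$, integrate from zero, and subtract the equivocation from the
output entropy. This proves eq.~(\ref{upper}) for $\tilde I$, and
Lemma~\ref{modif} completes the proof of Theorem~\ref{th1}. The proof also
shows that each $I_k$ is continuous in $J$. \qed

\medskip
As a check, for $\sigma=u\pm u^3$ the lowest part of $R$ is
$\pm\frac12\phi^2(3u^2+3\mu u\phi+\mu^2\phi^2)$. The terms in $Q_{ii}^2$
cancel, and the rules give
\[
I_1=\pm3\sum_iA_{ii}\big[A(A+b)^{-1}-B(B+b)^{-1}\big]_{ii},
\]
in agreement with \cite{KDN}.

\section{An analysis of networks with the same contributions to the
information}

If two networks have the same $N$ and the same $I_0,\dots,I_{n-1}$, any
estimate based on these numbers is wrong, for one of them, by at least half
the difference of their informations. This is the usual adversary argument
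\cite{TWW}. Call two normalized networks \emph{$n$-equivalent} if they differ
only in $J$ and have the same coefficients $I_0,\dots,I_{n-1}$. From now on a
prime on $I$ refers to the second network of a pair.

\begin{theorem}\label{th2}
Let $\sigma$ be one of the functions (\ref{three}). Let $b>0$, $b_0\ge0$,
$0<g\le c$ and $n\ge1$. With these noises there exist:

(i) two $n$-equivalent networks such that
\[
|I(g)-I'(g)|\ge\frac N{1+b}\,\big(c\min(ng,1)\big)^n ;
\]

(ii) a normalized network with $|I_n|\ge N(cn)^n/(1+b)$;

(iii) a normalized network with
$|I(g)-\sum_{k<n}I_kg^k|\ge Ne^{-K/g}/(1+b)$.
\end{theorem}

\begin{theorem}\label{th3}
Let $G(h)=h-gh^3$, $0<g\le c$, $b_0>0$ and $n\ge1$. For every sufficiently
small $b>0$, depending on $g$ and $n$, there are two $n$-equivalent networks
such that
\[
|I(g)-I'(g)|\ge N\exp\Big(-\frac1{6g}-\frac K{\sqrt g}\Big).
\]
\end{theorem}

The information and its coefficients are additive over independent blocks.
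Taking copies, $N$ can therefore be made arbitrarily large in both theorems.

\subsection{The coefficients of a single unit}

In this subsection and the next two, $\sigma$ is one of the functions
(\ref{three}). Let $\ell_k$ be $(2k-1)!!$ times the coefficient of $u^{2k}$ in
$\ln\sigma'(u)$. For the cubic functions this coefficient has modulus $3^k/k$.
For the hyperbolic tangent the product formula for $\cosh$ shows that its
modulus is at least $(2/k)(4/\pi^2)^k$. In all three cases
\begin{equation}
|\ell_k|\ge(ck)^k,\qquad k\ge1 .
\label{ell}
\end{equation}

We shall use twice an elementary bound. Take $m$ equally spaced nodes in
$[0,1]$, with spacing at least $1/4m$. The absolute values of the coefficients
of the $j$-th Lagrange polynomial, $0\le j<m$, add up to at most
\begin{equation}
\frac{(8m)^{m-1}}{j!\,(m-1-j)!}\le(16e)^m .
\label{lagr}
\end{equation}

A \emph{probe} of variance $a\in[1/4,1]$ is a single unit with output noise
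$\beta\le1$, $C=1+b_0/\beta^2$ and $J=\sqrt{a/(C+b_0)}$. It has $A=a$ and
$B\le\beta^2$.

\begin{lemma}\label{probe}
For a probe, put $e_0=I_0-\frac12\ln(a/\beta)$ and $e_k=I_k-\ell_ka^k$ for
$k\ge1$. If $m\ge2$ and $\beta\le c^m$, then $|e_k|\le K^mm^k\sqrt\beta$ for
$0\le k<m$.
\end{lemma}

\begin{proof}
We use the modified transfer function $\tilde G$, with $g\le1$. It is
2-Lipschitz, so the variance of $V$ given $x$ is at most $\beta+4\beta^2$.
Hence $0\le H(V|x)-\frac12\ln(2\pi e\beta)\le2\beta$. The Fisher information
of $\tilde G(h)$ is
\[
\av{(h/a+\tilde G''/\tilde G')^2/\tilde G'^2}\le K .
\]
Adding independent noise does not increase it, so de Bruijn's identity
\cite{CT} gives $0\le H(V)-H(\tilde G(h))\le K\beta$. A change of variables
now yields
\[
\Big|\tilde I(g)-\frac12\ln\frac a\beta
-\av{\ln\tilde\sigma'(\sqrt g\,h)}\Big|\le K\beta ,
\]
a quantitative form of the low-noise limit of \cite{NP}.

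The function $\ln\tilde\sigma'$ is bounded, and analytic near zero. It
therefore differs from its Taylor polynomial of degree $4m-2$ by at most
$K^mu^{4m}$ on the whole real line. Averaging, and using eq.~(\ref{upper}) for
$\tilde I$, we get for $g\le c$
\[
\Big|\sum_{k<2m}e_kg^k\Big|\le K\beta+(Kmg)^{2m}.
\]
The right side is at most $K^m\beta$ for $0\le g\le\beta^{1/2m}/m$.
Interpolate on this interval at $2m$ nodes. By eq.~(\ref{lagr}),
$|e_k|\le K^mm^k\beta^{1-k/2m}$.
\end{proof}

\subsection{Exact adjustment of the coefficients}

\begin{lemma}\label{tune}
There is $c_1\in(0,1)$ with the following property. Let $m\ge2$, $b_0\ge0$,
$0<\beta\le c_1^m$, and $|y_k|\le c_1^mm^k$ for $0\le k<m$. Then there are two
normalized networks of $m$ units, with output noise $\beta$ and differing only
in $J$, such that $I_k'-I_k=y_k$ for $0\le k<m$.
\end{lemma}

\begin{proof}
The first network consists of independent probes of variances
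$a_j=1/2+j/4m$, $0\le j<m$. The second has variances $a_j(1+t_j)$, where
$|t_j|\le\delta\le1/4m$. Put $\gamma_0=1/2$ and $\gamma_k=k\ell_k$ for
$k\ge1$. By eq.~(\ref{ell}) and $(m/k)^k\le e^m$, we have
$|\gamma_k|\ge c^mm^k$. Expanding $\ln(1+t_j)$ and $(1+t_j)^k$ and using
Lemma~\ref{probe}, we find
\[
\frac{I_k'-I_k}{\gamma_k}=\sum_ja_j^kt_j+E_k(t),\qquad
|E_k(t)|\le K^m(\delta^2+\sqrt\beta),
\]
with $E_k$ continuous. The rows of the inverse of the Vandermonde matrix
$\mathcal V=(a_j^k)$ are the coefficients of the Lagrange polynomials. By
eq.~(\ref{lagr}), the map
\[
t\longmapsto\mathcal V^{-1}\big(y_k/\gamma_k-E_k(t)\big)_{k<m}
\]
takes values of maximum norm at most $K_2^m(\delta^2+c_1^{m/2})$, where
$K_2\ge1$ does not depend on $c_1$ or $\delta$. Choose $\delta=(4K_2)^{-m}$,
and $c_1\le(4K_2)^{-4}$ small enough for Lemma~\ref{probe}. The map then sends
the cube $[-\delta,\delta]^m$ into itself. A fixed point, which exists by
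Brouwer's theorem, gives the required network.
\end{proof}

\subsection{The case of a given output noise}

We prove Theorem~\ref{th2}. To reach the prescribed noise $b$ we use redundant
units. Given $m$ and $0<s\le1$, put
\[
L=\big\lceil b/(sc_1^m)\big\rceil,\qquad \beta=b/(sL)\le c_1^m .
\]
In a network of Lemma~\ref{tune}, multiply $J$ by $\sqrt s$, repeat each row
$L$ times, and set the output noise to $b$. Add unconnected inputs to keep $J$
square. The new network is normalized and has $N=mL$ units. The means of the
groups of $L$ outputs are sufficient statistics. Dividing them by $\sqrt s$
shows that the new information at $g$ equals the old information at $sg$.

For (i), take $m=2n$, $y_n=(c_1^2n)^n$, and $y_k=0$ for all other $k<2n$.
Apply Theorem~\ref{th1} at order $2n$ to the two networks of $2n$ units. If
$c_2\le1$ is small enough and $nsg\le c_2$, their informations at $sg$ differ
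by at least
\[
(c_1^2nsg)^n-4n(Knsg)^{2n}\ge\tfrac12(c_1^2nsg)^n .
\]
Choose $s=\min(1,c_2/ng)$. Then $nsg\ge c_2\min(ng,1)$. Moreover
$1/s\le n/c_2$, so $N\le(1+b)K^n$. The enlarged networks are $n$-equivalent,
and (i) follows.

For (ii), use the same construction with $s=1$. One of the two networks has
$|I_n|\ge y_n/2$.

For (iii), let $K_3$ be a large constant. If $n\le K_3/g$, the claim follows
from (i), since $(ng)^n\ge e^{-1/eg}$. If $n>K_3/g$, take $s=1$, $m=n$,
$y_{n-1}=c_1^nn^{n-1}$, and all other $y_k=0$. The two truncated series then
differ by at least $c_1^nK_3^{n-1}$. The two informations differ by at most
$Kn$, by Theorem~\ref{th1} at first order for the networks of $n$ units. Since
$N\le(1+b)K^n$, one of the truncation errors exceeds $N/(1+b)$ when $K_3$ is
large enough. \qed

\subsection{A loss of information beyond all orders}

We prove Theorem~\ref{th3}. For $0<a\le1$, let $\mathcal U_a$ be the single
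unit with $C=b_0$ and $J^2=a/2b_0$. Its field has variance $a$, and
$I(x;h)=\frac12\ln2$.

\paragraph{The coefficients disappear with the output noise.}
The modified transfer function is invertible. By data processing and the lower
semicontinuity of the mutual information, $\tilde I\to\frac12\ln2$ as $b\to0$,
at every value of $g$. Eq.~(\ref{upper}) holds for $\tilde I$ uniformly in
$b\le1$, and the coefficients are bounded. Any limit point of them is thus the
asymptotic expansion of a constant. Hence
\begin{equation}
I_0(\mathcal U_a)\to\tfrac12\ln2,\qquad I_k(\mathcal U_a)\to0\quad(k\ge1)
\qquad\text{as }b\to0 .
\label{vanish}
\end{equation}
For $k=1$ this was observed in \cite{KDN}.

\paragraph{The loss remains.}
For the true cubic function, data processing gives, for the unit
$\mathcal U_1$ and every $b$,
\begin{equation}
I(g)\le I(x;G(h))=\tfrac12\ln2-\Lambda,\qquad \Lambda=I(x;h\,|\,G(h)).
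\label{loss}
\end{equation}
The function $G$ has a local maximum at $h_*=(3g)^{-1/2}$. We may assume
$h_*\ge5$, and
\[
G(h_*+t)=G(h_*)-\frac{t^2}{h_*}-\frac{t^3}{3h_*^2}.
\]
As $h_2$ runs over $[h_*+1,h_*+2]$, the value $v=G(h_2)$ covers an interval of
length at least $3/h_*$. Each such $v$ has another preimage
$h_1\in(0,h_*)$. At both preimages $|G'|\le1$. So each contributes at least
$\varphi(h_*+2)$ to the density of $G(h)$ at $v$, where $\varphi$ is the
standard Gaussian density.

Given $h$, the variable $Jx$ is Gaussian with mean $h/2$ and standard
deviation $1/2$. Since $h_2-h_1\ge1$, the laws of $x$ given $h_1$ and given
$h_2$ are at total variation distance at least $1/3$. By Pinsker's inequality
\cite{CT} and the triangle inequality, their relative entropies with respect
to the law of $x$ given $G(h)=v$ add up to at least $1/9$. Integrating over
$v$,
\begin{equation}
\Lambda\ge\frac{\varphi(h_*+2)}{3h_*}
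\ge\exp\Big(-\frac1{6g}-\frac K{\sqrt g}\Big).
\label{Lambda}
\end{equation}

\paragraph{The two networks.}
The unit $\mathcal U_a$ is equivalent to $\mathcal U_1$ with parameters $ag$
and $b/a$. By Theorem~\ref{th1}, its information is within $K(a+b)g$ of $I_0$.
Fix $a$ so small that this information is at least $\frac12\ln2-\Lambda/2$ for
all small $b$.

Let $m=\max(n,2)$, let $M$ be an integer, and put
\[
y_k=M\big(I_k(\mathcal U_1)-I_k(\mathcal U_a)\big),\qquad 0\le k<m .
\]
By eq.~(\ref{vanish}), Lemma~\ref{tune} applies with $\beta=b$ once $b$ is
small enough. Join $M$ copies of $\mathcal U_1$ to its first network, and $M$
copies of $\mathcal U_a$ to its second. The resulting networks are
$n$-equivalent and have $N=M+m$ units.

By Theorem~\ref{th1}, the informations of the two groups of probes differ by
at most $Km$, independently of $M$ and $b$. By eq.~(\ref{loss}), the total
informations differ by at least $M\Lambda/2-Km$. This is at least $N\Lambda/4$
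if $M$ is chosen large enough, in terms of $g$ and $n$, before $b$ is chosen.
Eq.~(\ref{Lambda}) completes the proof. \qed

\section{Conclusions}

Fix one of the transfer functions (\ref{three}), the input noise, an output
noise $b\le1$, and $g\le c$. Theorems~\ref{th1} and \ref{th2} show that, for
$1\le n\le1/g$,
\[
(cng)^n\le\inf_\Psi\ \sup\ \frac1N\,
\big|I(g)-\Psi(N,I_0,\dots,I_{n-1})\big|\le(Kng)^n .
\]
Here the supremum is over all normalized networks and the infimum is over all
functions $\Psi$. Truncation at the best order has a worst-case error per unit
between $e^{-K/g}$ and $e^{-c/g}$.

The expansion of \cite{KD} is therefore valid in a range of $g$ which shrinks
neither with the size of the network nor with the output noise. The condition
$g_0\ll b$ is not needed. The quadratic growth in $N$ found there from a
selection of diagrams cannot persist in the full second order when the local
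fields have bounded variance.

Higher orders do not, however, remove the restriction on the non-linearity.
For $h-gh^3$ with input noise, no finite number of coefficients determines the
information per unit to better than $e^{-(1+o(1))/6g}$ uniformly in the output
noise.

Our lower bounds concern methods based on the total contribution at each
order. They do not cover partial resummations which use further knowledge of
$J$. We have not determined the best constants $c,K$. We also do not know
whether Theorem~\ref{th3} has an analogue at fixed output noise, or for a
monotone transfer function.

\end{document}
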